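# Aggregates on Infinite Sets without Vicious Circles: Kernel-Perfectness of Countable Acyclic Digraphs Is $\Pi^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language $\mathcal{A}log$ of Gelfond and Zhang is based on the Vicious Circle Principle and admits aggregates on infinite sets. With such aggregates, a program without circles can be inconsistent. We ask what else has to be forbidden. For one fixed rule with a cardinality aggregate over a countable acyclic reference graph, we prove that consistency on all inputs is a $\Pi^1_2$-complete property of the graph. Equivalently, kernel-perfectness of countable acyclic digraphs is $\Pi^1_2$-complete, so no $\Sigma^1_2$ criterion describes it. For arbitrary aggregates, we prove that the countable acyclic graphs which support a paradox form a class that is neither analytic nor coanalytic. Both results come from an exact consistency criterion for a family of tree-shaped programs.

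## 1 Introduction

Recursion through aggregates is a long-standing source of disagreement in Answer Set Prolog (ASP). Gelfond and Zhang [9] address it with a form of Poincaré's Vicious Circle Principle: the definition of $p(a)$ may use a set of objects with property $p$ only if $a$ cannot be among them. Their language, $\mathcal{A}log$, allows these sets to be infinite. In that case, avoiding circles does not guarantee consistency.

**Example 1 (Inconsistency without Circles).** Consider the rule

$$p(V) \leftarrow node(V),\ card\{X : p(X), edge(V,X)\} = 0. \tag{1}$$

Let the nodes be the natural numbers, and let $edge(i,j)$ hold when $i<j$. The set used to define $p(i)$ contains only larger numbers, so no definition depends on itself. Yet there is no answer set. If some $p(i)$ is true, all later atoms are false, and the rule derives $p(i+1)$. If none is true, the rule derives $p(0)$. This is Yablo's paradox [16].

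It is natural to look for a stronger principle which forbids circles, the pattern of Example 1, and whatever else leads to inconsistency. This problem has been studied in two forms.

- Which graphs make rule (1) consistent for every choice of $node$ facts? These are the *kernel-perfect* digraphs [13, 15, 7].
- Which graphs make some choice of aggregates inconsistent? These are the *dangerous* digraphs of Rabern, Rabern and Macauley [12].

Beringer and Schindler [3] conjectured that cycles and Yablo's pattern account for all dangerous graphs. A recent note [1] refutes this. A counterexample, however, leaves open whether a longer list of patterns, or a suitable notion of stratification, would succeed.

We obtain the following results, all for countable acyclic digraphs.

- Kernel-perfectness is $\Pi^1_2$-complete, so its definition cannot be logically simplified. No analytic family of forbidden subgraphs characterizes it. Neither does the existence of an ordinal level mapping with arithmetical side conditions.
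- The class of dangerous graphs is neither analytic nor coanalytic. Hence it is not described by any analytic family of minors, even one with continuum many members.
- For a family of graphs $G_P$, indexed by sets $P$ of finite sequences, one combinatorial condition on $P$ answers both questions exactly.

Section 2 fixes the syntax and semantics. Section 3 states the complexity results, and Section 4 gives the construction behind them. Related work is discussed in Section 5, and Section 6 concludes. The proofs are in the appendix.

## 2 Syntax and Semantics

### 2.1 Syntax

All digraphs are countable, and their vertices serve as object constants. By $out(v)$ we denote the set of out-neighbors of $v$, and by $G[N]$ the subgraph of $G$ induced by $N$.

For a set $N$ of vertices of $G$, the program $\Pi(G,N)$ consists of rule (1), a fact $edge(v,u)$ for each edge of $G$, and a fact $node(v)$ for each $v\in N$.

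A *system* $f$ on $G$ assigns to each vertex $v$ a function $f_v$ from subsets of $out(v)$ to $\{0,1\}$. These functions are arbitrary. Allowing one aggregate symbol per vertex, we let $\Pi(G,f)$ consist of the $edge$ facts and, for each $v$, the rules

$$p(v) \leftarrow not\ q(v), \qquad q(v) \leftarrow f_v\{X : p(X), edge(v,X)\} = 0. \tag{2}$$

If $G$ is acyclic, we call these programs *circle-free*.

### 2.2 Semantics

We need only the following case of the semantics in [9]. Let $A$ be a set of ground atoms. To form the *aggregate reduct* with respect to $A$, discard each ground rule whose aggregate atom is false or undefined in $A$. (The function $card$ is undefined on infinite sets.) In the other rules, replace the aggregate atom over $\{X:p(X),edge(v,X)\}$ by the atoms $p(u)$ and $edge(v,u)$, for all $u$ such that both belong to $A$. The set $A$ is an *answer set* of the program if it is an answer set of this reduct. A program with an answer set is *consistent*.

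**Definition 1 (Solutions and Kernels).** A *solution* of a system $f$ is a set $X$ of vertices which satisfies, for each $v$, the *equation*

$$v\in X \iff f_v(X\cap out(v))=1.$$

A *kernel* of a digraph is a set $X$ such that $v\in X$ iff $X\cap out(v)=\emptyset$.

We identify sets of vertices with assignments of truth values $0$ and $1$.

**Definition 2 (Kernel-Perfect and Dangerous Graphs).** A digraph is *kernel-perfect* if each of its induced subgraphs has a kernel. It is *dangerous* if some system on it has no solution.

The kernels of $G[N]$ are the solutions of the system in which $f_v(Y)=1$ iff $v\in N$ and $Y=\emptyset$. We call this the *kernel system* of $N$. Thus a graph that is not kernel-perfect is dangerous.

## 3 Properties of Circle-Free Programs

The first proposition adapts the familiar link between kernels and stable models [6].

**Proposition 1 (Answer Sets and Graphs).** $\Pi(G,N)$ is consistent iff $G[N]$ has a kernel. $\Pi(G,f)$ is consistent iff $f$ has a solution.

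For the next results we recall some terminology [10]. We view digraphs on $\mathbb N$ as points of Cantor space. Let $X,Y$ range over subsets of $\mathbb N$, and let $\varphi$ be arithmetical, possibly with a fixed set as a parameter. A property is $\Sigma^1_1$, or *analytic*, if it has the form $\exists X\,\varphi$. It is $\Sigma^1_2$ if it has the form $\exists X\,\forall Y\,\varphi$. The negations of such properties are $\Pi^1_1$ (*coanalytic*) and $\Pi^1_2$, respectively. A property is $\Delta^1_2$ if it is both $\Sigma^1_2$ and $\Pi^1_2$.

**Proposition 2 (Complexity).** The class of acyclic digraphs $G$ on $\mathbb N$ such that $\Pi(G,N)$ is consistent for every $N$ is $\Pi^1_2$-complete under continuous reductions. The set of indices of its computable members is many-one complete for the parameter-free $\Pi^1_2$ subsets of $\mathbb N$.

**Corollary 1 (Incompleteness of $\Sigma^1_2$ Criteria).** Every $\Sigma^1_2$ sufficient condition for kernel-perfectness fails on some countable acyclic kernel-perfect digraph. If the condition is parameter-free, this digraph can be chosen computable.

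The corollary covers two common kinds of consistency criteria. The absence of all subgraphs, or all minors, from an analytic family is a $\Pi^1_1$ condition. The existence of an ordinal level mapping, subject to arithmetical requirements on the order of the levels, is a $\Sigma^1_2$ condition. Countable conjunctions and disjunctions of these conditions are also $\Sigma^1_2$.

An input which exposes an inconsistency can be very hard to define.

**Corollary 2 (Hidden Inconsistency).** Let $R\subseteq\mathbb N$ be $\Delta^1_2$ without parameters. There is a computable acyclic $G$ such that $\Pi(G,N)$ is consistent for every $N$ computable from $R$, but is inconsistent for some other $N$.

We now allow arbitrary aggregates.

**Proposition 3 (Arbitrary Aggregates).** Let $\mathcal D$ be a class of dangerous acyclic digraphs on $\mathbb N$ which contains every acyclic digraph that is not kernel-perfect. Then $\mathcal D$ is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard under continuous reductions.

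One may take for $\mathcal D$ all dangerous acyclic digraphs, or those with an unsolvable system of Borel functions.

**Corollary 3 (No Analytic List of Patterns).** For such a class $\mathcal D$, there are no analytic family $\mathcal B$ of digraphs and analytic relation $\preceq$ such that an acyclic $G$ belongs to $\mathcal D$ iff $B\preceq G$ for some $B\in\mathcal B$.

The subgraph, induced subgraph, topological minor and finitary minor relations are all analytic.

## 4 A Construction of Circle-Free Programs

### 4.1 The Graphs $G_P$

From now on, a *node* is a finite sequence of natural numbers. The children of a node $t$ are the nodes $tk$ with $k\in\mathbb N$. A *string* is a finite sequence of bits. Let $P$ be a set of nodes which contains the empty sequence, called the *root*.

The graph $G_P$ has the following vertices at each node $t$. Here $k<l$ are natural numbers and $u$ is a string.

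| Vertex | Out-neighbors |
|---|---|
| $y_t(k)$ | $r_t(k,k+1)$ |
| $r_t(k,l)$ | $e_t(k,l)$ and $c_t(k,l)$ |
| $e_t(k,l)$ | $y_t(l)$ and $r_t(k,l+1)$ |
| $c_t(k,l)$ | all $o_{tk}(u)$ with $u$ of length $l$ |
| $a_t(k,l)$ | $r_t(k,k+1)$ and $r_t(l,l+1)$ |
| $d_t$ | all $a_t(k,l)$ if $t\in P$, and none otherwise |
| $o_t(u)$ | all $a_t(k,l)$ with $l$ less than the length of $u$, and $d_t$ if $t\in P$ |

For fixed $k$, the vertices $r_t(k,l)$, $e_t(k,l)$ and $c_t(k,l)$ form *row $k$* of $t$.

Informally, each node holds a copy of Yablo's paradox with limited horizons. The vertex $y_t(k)$ says that no later $y_t(l)$ is true within a horizon supplied by the child $tk$. The vertices $o_t(u)$ offer the position of the second true $y_t$ to the parent as a horizon. At nodes of $P$, the vertex $d_t$ keeps this horizon finite. The reason for indexing the $o$-vertices by strings will appear in Section 4.2.

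To see that $G_P$ is acyclic, give $o_t(u)$, $d_t$ and $a_t(k,l)$ the weights $-3$, $-2$ and $-1$. Give $r_t(k,l)$ the weight $3l$, give $e_t(k,l)$ and $c_t(k,l)$ the weight $3l+1$, and give $y_t(l)$ the weight $3l+2$. Every edge either leads to a longer node, or stays at its node and increases the weight.

**Definition 3 (Recurrent Set).** A nonempty set $L$ of nodes is *$P$-recurrent* if

1. every member of $L$ has infinitely many children in $L$, and
2. every infinite sequence of members of $L$, each a child of the previous one, meets $P$.

**Proposition 4 (Exact Criterion).** The following are equivalent:

1. There is a $P$-recurrent set.
2. $G_P$ is not kernel-perfect.
3. $G_P$ is dangerous.

**Example 2 (Using the Criterion).** If $P$ consists of the nodes of even length, the set of all nodes is $P$-recurrent. Hence $G_P$ is dangerous.

Now let $P$ consist of the root and the nodes ending in $0$. Any set satisfying the first clause of Definition 3 contains a sequence of children which avoids $P$. So $\Pi(G_P,f)$ is consistent for every $f$.

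### 4.2 The Graphs $H_S$

Let $S$ be a nonempty tree on $\{0,1\}\times\mathbb N$. Thus $S$ is a set of pairs $(u,x)$ of finite sequences of equal length, closed under initial segments. For $\eta\in\{0,1\}^{\mathbb N}$, let $S_\eta$ be the tree of all $x$ such that $(u,x)\in S$ for some initial segment $u$ of $\eta$.

The *label* of a sequence $\sigma=(k_0,\dots,k_{n-1})$ is the string $u$ with $u(i)=k_i \bmod 2$. We say that $\sigma$ *survives* if $(u,x)\in S$ for some $x$ with $x(i)\le k_i$ for all $i<n$. Initial segments of surviving sequences survive. A *terminal* sequence is one which does not survive, although all its proper initial segments do.

Let $P_S$ consist of all finite concatenations of terminal sequences, including the empty one. For $t\in P_S$ and terminal $\sigma$, we call $t\sigma$ an *exit* of $t$ and give it the label of $\sigma$. Two strings are *incompatible* if neither is an initial segment of the other.

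**Definition 4 (Blocking Edges).** The graph $H_S$ is obtained from $G_{P_S}$ by adding an edge from $o_t(u)$ to every vertex $o_s(u')$ whenever $t\in P_S$ and $s$ is an exit of $t$ whose label is incompatible with $u$.

These edges lead to longer nodes, so $H_S$ is acyclic. Each question about its edges is decided by finitely many queries to $S$. Blocking edges let $t$ pass unbounded information to its parent only if the exits in use agree with a single sequence $\eta$.

**Proposition 5 (Correctness of the Reduction).** $H_S$ is kernel-perfect iff $S_\eta$ has an infinite branch for every $\eta\in\{0,1\}^{\mathbb N}$.

## 5 Comparison with Other Approaches

### 5.1 Consistency Criteria

Richardson [13] proved that a digraph with finite out-degrees and no odd cycle has a kernel. Walicki [15] gave a condition for digraphs with finitely many ends. Dyrkolbotn and Walicki [7] prove kernel-perfectness for parity-safe digraphs with countably many ends, and ask which infinite configurations are responsible for paradox. For logic programs, Fages [8] derived consistency from a well-foundedness condition on dependencies. Proposition 2 limits all approaches of this kind: a criterion which is exact on countable acyclic digraphs must itself be $\Pi^1_2$-hard.

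### 5.2 Reference Graphs

Cook [5] connected kernels with semantic paradoxes. The problem of describing dangerous graphs was posed in [12] and developed in [3, 2]. The closest earlier result is [1], which gives a countable dangerous acyclic digraph with no finitary Yablo minor. We claim no novelty for the existence of paradoxes with a different shape from Yablo's. Corollary 3 goes further by excluding every analytic replacement for the conjectured list, under every analytic notion of containment.

### 5.3 Complexity

Existence of a stable model is $\Sigma^1_1$-complete for normal programs with function symbols [11]. So is existence of a kernel for computable digraphs [4]. These results concern one fixed program or graph. Proposition 2 requires a reduction which withstands the deletion of any set of vertices, including those meant to carry out the reduction. Proposition 3 must also withstand arbitrary changes of the functions. Lemma 3 below is the tool for both.

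Todorčević and Vidnyánszky [14] used completeness at the second projective level to exclude basis theorems for Borel graphs, and Corollary 1 follows the same strategy. Replacing branches of a tree by sequences which bound them is a classical device of descriptive set theory.

## 6 Conclusion and Future Work

Once aggregates range over infinite sets, the Vicious Circle Principle cannot be completed to an exact $\Sigma^1_2$ criterion for consistency on all inputs. This already holds for the single rule (1) over countable acyclic graphs. Exact criteria remain possible for restricted families, as Proposition 4 shows.

We have not determined the exact complexity of the class of dangerous graphs. For Borel aggregates it is $\Sigma^1_2$, and we leave open whether it is $\Sigma^1_2$-complete. The graphs $H_S$ do not settle this, because an arbitrary aggregate can ignore the blocking edges.

## 7 Appendix

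### 7.1 Answer Sets and Graphs

**Proof of Proposition 1.** Let $A$ contain exactly the given $edge$ and $node$ facts, and put $X=\{v:p(v)\in A\}$.

An instance of (1) remains in the aggregate reduct iff $X\cap out(v)=\emptyset$. It then becomes $p(v)\leftarrow node(v)$. Hence $A$ is an answer set of $\Pi(G,N)$ iff $X$ is a kernel of $G[N]$.

For (2), put $Q=\{v:q(v)\in A\}$. After both reducts, $p(v)$ is derived iff $v\notin Q$. So $X$ must be the complement of $Q$. In that case the bodies of all remaining rules for $q$ are derived, and $q(v)$ is derived iff $f_v(X\cap out(v))=0$. Hence $A$ is an answer set iff $X$ is a solution and $Q$ is its complement. $\Box$

### 7.2 Inconsistency from a Recurrent Set

Let $L$ be $P$-recurrent and let $\eta\in\{0,1\}^{\mathbb N}$. For $t\in L$, put $L_t=\{k:tk\in L\}$. Let $N(L,\eta)$ consist of the following vertices, for each $t\in L$:

- $y_t(k)$ and all of row $k$, for $k\in L_t$;
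- $a_t(k,l)$, for $k,l\in L_t$;
- $d_t$, and $o_t(u)$ for the initial segments $u$ of $\eta$.

**Lemma 1 (Descent).** $G_P[N(L,\eta)]$ has no kernel.

*Proof.* Suppose that it has one. Call the members of the kernel true and all other vertices false. Write $o_t[l]$ for $o_t(u)$, where $u$ is the initial segment of $\eta$ of length $l$. For $t\in L$ and $k\in L_t$, the kernel equations give:

(1) $y_t(k)$ is true iff $r_t(k,k+1)$ is false.

(2) $r_t(k,l)$ is true iff $o_{tk}[l]$ is true and at least one of $y_t(l)$ and $r_t(k,l+1)$ is true.

(3) $o_t[l]$ is true iff at most one $y_t(i)$ with $i<l$ is true and, in case $t\in P$, at least two $y_t(i)$ are true altogether.

By (3), there is $h_t\in\mathbb N\cup\{\infty\}$ such that $o_t[l]$ is true iff $l<h_t$. If $y_t(j)$ is the second true $y$-vertex at $t$, then $h_t=j+1$. If there is no second one, then $h_t=0$ for $t\in P$ and $h_t=\infty$ for $t\notin P$. In particular,

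(4) $h_t$ is finite for $t\in L\cap P$.

Assume that $h_{tk}$ is finite for all $k\in L_t$. By (1) and (2), for each $k\in L_t$,

(5) $y_t(k)$ is true iff no $y_t(l)$ with $k<l<h_{tk}$ is true.

So there is a true $y$-vertex at or after every position in the infinite set $L_t$. Let $k<j$ be the first two true positions. By (5), $j\ge h_{tk}$. We have shown:

(6) If $h_{tk}$ is finite for all $k\in L_t$, then $h_t$ is finite and exceeds $h_{tk}$ for some $k\in L_t$.

By (6), a node of $L$ with infinite $h$ has a child in $L$ with infinite $h$. By (4), repeating this step would give an infinite sequence which avoids $P$. Hence every $h_t$ is finite. Now (6) gives an infinite decreasing sequence of natural numbers, a contradiction. $\Box$

### 7.3 Constructing Solutions

Throughout this subsection, fix an arbitrary system on $G_P$, or on $H_S$ with $P=P_S$.

We use the following form of compactness. Let $M$ be a set of vertices of finite out-degree in an acyclic digraph. The assignments which satisfy the equations of $M$ form a closed set. Moreover, any values outside $M$ extend to such an assignment, since each finite set of equations can be solved by recursion.

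**Patterns and windows.** The *pattern* of a node $z$ is the sequence $b\in\{0,1\}^{\mathbb N}$ in which $b(k)$ is the value of $r_z(k,k+1)$. The *window* of $z$ is the family of values of the vertices $o_z(u)$. Patterns and windows form compact metric spaces under the product topology.

Through the equations, the pattern of $z$ determines its $y$-, $a$- and $d$-vertices. For $z\notin P$, it determines the window by a continuous function $g_z$. For $z\in P$, it determines the window in $G_P$, though perhaps not continuously. In $H_S$, the window of $z\in P$ also depends on the windows of its exits.

Let $b$ be a pattern and $w$ a window. Compute $y_z(l)$ from $b(l)$ for $l>k$, and give the child $zk$ the window $w$. Let $\rho_{zk}(b,w)$ be the set of values taken by $r_z(k,k+1)$ in solutions of the equations of row $k$. By compactness:

(R1) $\rho_{zk}(b,w)$ is nonempty, and depends only on $w$ and the bits $b(l)$ with $l>k$.

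(R2) For each $v\in\{0,1\}$, the set $\{(b,w):v\in\rho_{zk}(b,w)\}$ is closed. Hence $\{(b,w):\rho_{zk}(b,w)=\{v\}\}$ is open.

If the children of $z$ have windows $w_k$, then the equations at $z$ can be satisfied with pattern $b$ iff $b(k)\in\rho_{zk}(b,w_k)$ for all $k$.

**Blocks.** For $t\in P$, the *block* $D_t$ consists of $t$ and the nodes reached from $t$ by repeatedly passing to a child outside $P$. Let $E_t$ be the set of nodes in $P$ whose parent lies in $D_t$. For $P=P_S$, these are the exits of Section 4.2, and we use the same name in general.

Suppose that a nonempty set of windows is allowed at each exit of $t$. A *partial solution at* $z\in D_t$ assigns values to the vertices at all nodes of $D_t$ extending $z$, including $z$ itself. It also assigns allowed windows to the exits extending $z$. It must satisfy all equations at those nodes of $D_t$.

Partial solutions exist by compactness. Indeed, only $d_t$ and the vertices $o_t(u)$ can have infinite out-degree in the block. No other vertex of the block refers to them, so they can be evaluated last.

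For $t\in P$, define sets $A_t^\alpha$ of windows by recursion on ordinals:

- $A_t^0$ contains all windows.
- $A_t^{\alpha+1}$ contains the windows of $t$ in partial solutions at $t$, where $A_s^\alpha$ is allowed at each exit $s$.
- At limit ordinals, take intersections.

These sets decrease as $\alpha$ grows.

**Lemma 2 (Failure at a Limit).** If the system has no solution, there is a limit ordinal $\lambda$ such that all $A_t^\alpha$ with $\alpha<\lambda$ are nonempty and some $A_t^\lambda$ is empty.

*Proof.* The sets all become constant from some ordinal $\gamma$ on. Suppose that every $A_t^\gamma$ is nonempty. Choose a window for the root from this stage. Realize it by a partial solution whose exit windows lie in the sets $A_s^\gamma$, and repeat at each exit. The blocks partition the nodes, so this yields a solution.

Hence some set becomes empty. The first stage at which this happens is not a successor, because partial solutions exist. $\Box$

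The next lemma is the main step. It tolerates, at every node under consideration, finitely many children about which nothing is assumed.

**Lemma 3 (Passing a Limit).** Let $t\in P$ and let $\lambda$ be a limit ordinal. For each $s\in E_t$, let $(W_s^\alpha)_{\alpha<\lambda}$ be a decreasing sequence of nonempty sets of windows. Call $s$ *stable* if $\bigcap_{\alpha<\lambda}W_s^\alpha\neq\emptyset$.

Suppose that $t\in Z\subseteq D_t$, and that all but finitely many children of each member of $Z$ are members of $Z$ or stable exits. Then there is one pattern $b_t$ such that, for every $\alpha<\lambda$, some partial solution at $t$ has pattern $b_t$ at $t$ and exit windows in the sets $W_s^\alpha$.

*Proof.* Throughout, $\alpha$ ranges over the ordinals below $\lambda$. A partial solution with exit windows in the sets $W_s^\alpha$ will be called an *$\alpha$-solution*.

For $z\in D_t$, let $B_z^\alpha$ be the set of patterns of $z$ in $\alpha$-solutions at $z$. For $z\in D_t\setminus\{t\}$, put $W_z^\alpha=g_z[B_z^\alpha]$. All these sets are nonempty and decrease with $\alpha$. For every $z\neq t$ in $D_t\cup E_t$, put

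$$K_z=\bigcap_{\alpha<\lambda}\overline{W_z^\alpha},$$

where the bar denotes closure.

At a node $z\in D_t$, say that a pattern $b$ *$\alpha$-realizes* $k$ if $b(k)\in\rho_{zk}(b,w)$ for some $w\in W_{zk}^\alpha$. This depends only on the bits $b(l)$ with $l\ge k$. Partial solutions at different children are independent of each other. Therefore

(1) $b\in B_z^\alpha$ iff $b$ $\alpha$-realizes every $k$.

We first choose a pattern $b_z$ for each $z\in Z$, and then combine these patterns.

*Step 1: closed conditions for the rows.* Fix $z\in Z$. For $k\in\mathbb N$ and $v\in\{0,1\}$, let

$$U_k^v=\{b:\ \rho_{zk}(b,w)=\{v\}\text{ for some }w\in K_{zk}\}.$$

By (R2), this set is open. Also by (R2), a witness $w\in K_{zk}$ can be replaced by a sufficiently close member of $W_{zk}^\alpha$. Hence

(2) if $b\in U_k^{b(k)}$, then $b$ $\alpha$-realizes $k$ for every $\alpha$.

By (R1),

(3) if $b\notin U_k^0\cup U_k^1$, then $\rho_{zk}(b,w)=\{0,1\}$ for every $w\in K_{zk}$.

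Let $\delta_k^v(b)$ be the distance from $b$ to the complement of $U_k^v$ in the metric $\sum_i2^{-i}|b(i)-b'(i)|$. Take it to be $1$ if the complement is empty. The function $\delta_k^v$ is continuous and is positive exactly on $U_k^v$. By (R1), it depends only on the bits after $k$. Therefore the set

$$C_k=\{b:\ \delta_k^{b(k)}(b)\ge\delta_k^{1-b(k)}(b)\}$$

is closed, and membership in it depends only on the bits from $k$ on. For $b\in C_k$, either the left side of the inequality is positive or both sides vanish. Thus

(4) every $b\in C_k$ satisfies the premise of (2) or the premise of (3).

*Step 2: finitely many conditions can be met.* Given $b$, $k$ and $\alpha$, we can reset the bit $b(k)$ so that the resulting pattern lies in $C_k$ and $\alpha$-realizes $k$. If $\delta_k^0(b)$ or $\delta_k^1(b)$ is positive, choose a value $v$ for which $\delta_k^v(b)$ is largest, and use (2). Otherwise choose any $w\in W_{zk}^\alpha$ and any value in $\rho_{zk}(b,w)$.

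Start with a member of $B_z^\alpha$ and reset the bits $m,m-1,\dots,0$ in this order. Resetting a bit does not affect the conditions for larger indices. By (1),

(5) $B_z^\alpha\cap C_0\cap\dots\cap C_m\neq\emptyset$ for all $\alpha$ and $m$.

These sets decrease in both $\alpha$ and $m$. Let $\mathcal U$ be an ultrafilter on the space of patterns which contains all of them, and let $b^*$ be its limit. Since the sets $C_k$ are closed, $b^*$ belongs to all of them.

*Step 3: the exceptional children.* Choose $n$ so that every child $zk$ with $k\ge n$ lies in $Z$ or is a stable exit. For each $\alpha$ and each $k<n$, fix a window $w_k^\alpha\in W_{zk}^\alpha$.

Let $\theta^\alpha(b)$ be obtained from $b$ by resetting the bits $k=n-1,\dots,0$, in this order. Each is reset to the least member of $\rho_{zk}(b',w_k^\alpha)$, where $b'$ is the current pattern. By (1), $\theta^\alpha$ maps $B_z^\alpha$ into itself.

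Let $b^\alpha$ be the limit of $\theta^\alpha(b)$ along $\mathcal U$. It has three properties:

- It lies in $\overline{B_z^\alpha}$, because $B_z^\alpha\in\mathcal U$.
- It agrees with $b^*$ from position $n$ on.
- It satisfies $b^\alpha(k)\in\rho_{zk}(b^\alpha,w_k^\alpha)$ for $k<n$, by (R2).

By the second property, there are at most $2^n$ different patterns $b^\alpha$. Let $b_z$ be one which occurs for cofinally many $\alpha$. Since all our sets decrease with $\alpha$,

(6) for every $\alpha$, the pattern $b_z$ lies in $\overline{B_z^\alpha}$ and $\alpha$-realizes every $k<n$.

Moreover, $b_z\in C_k$ for $k\ge n$. So (2), (3), (4) and (6) give:

(7) For each $k$, at least one of the following holds.

- (a) $b_z$ $\alpha$-realizes $k$ for every $\alpha$.
- (b) The child $zk$ lies in $Z$ or is a stable exit, and $\rho_{zk}(b_z,w)=\{0,1\}$ for all $w\in K_{zk}$.

*Step 4: combining the patterns.* For $z\in Z\setminus\{t\}$, put $w_z=g_z(b_z)$. By (6) and the continuity of $g_z$, we have $w_z\in K_z$. For each stable exit $s$, choose $w_s\in\bigcap_\alpha W_s^\alpha$. Then $w_s\in K_s$ as well.

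Fix $\alpha$. We build an $\alpha$-solution from $t$ downwards, starting with the pattern $b_t$. Suppose that $z\in Z$ has received the pattern $b_z$, and consider a child $zk$.

- If (7a) holds, give $zk$ a window in $W_{zk}^\alpha$ witnessing that $b_z$ $\alpha$-realizes $k$. If $zk\in D_t$, complete its part of the block by an $\alpha$-solution at $zk$ with this window.
- Otherwise (7b) holds. Give $zk$ the window $w_{zk}$. If $zk\in Z$, give it the pattern $b_{zk}$ and continue there.

In both cases the chosen window $w$ satisfies $b_z(k)\in\rho_{zk}(b_z,w)$. So the equations at $z$ can be satisfied with pattern $b_z$. For $z\neq t$, they give $z$ the window $w_z$ which its parent used.

Every node of the block is treated after finitely many steps, and every exit $s$ receives a window in $W_s^\alpha$. The result is an $\alpha$-solution with pattern $b_t$. $\Box$

### 7.4 Correctness of the Construction

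**Proof of Proposition 4.** The first condition implies the second by Lemma 1. The second implies the third, as noted in Section 2.

Suppose that some system on $G_P$ has no solution. Take $\lambda$ from Lemma 2, and let

$$F=\{t\in P:A_t^\lambda=\emptyset\}.$$

This set is nonempty. Fix $t\in F$ and put $W_s^\alpha=A_s^\alpha$ for its exits $s$. The stable exits are those outside $F$.

Suppose that there were a set $Z$ as in Lemma 3. In $G_P$, the pattern $b_t$ determines the window of $t$. This window would belong to $A_t^{\alpha+1}$ for every $\alpha<\lambda$, contrary to $t\in F$. So there is no such $Z$.

Now remove nodes from $D_t$ in transfinite stages. At each stage, remove every remaining node with infinitely many children that are in $F$ or were removed earlier. When the process stops, all but finitely many children of each remaining node are remaining nodes or stable exits. Hence $t$ has been removed. For each removed node, call the children which caused its removal *selected*.

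Do this for every $t\in F$. Let $L$ be the closure of one member of $F$ under passing to selected children. Each member of $L$ has infinitely many children in $L$, namely its selected children. Along a sequence of selected children, the removal stages decrease until a node of $F$ is reached. So $L$ is $P$-recurrent. $\Box$

**Proof of Proposition 5.**

$\Longrightarrow$: Suppose that $S_\eta$ has no infinite branch. We find an induced subgraph without a kernel.

Every node has a unique form $t\sigma$ with $t\in P_S$ and $\sigma$ surviving. Let $L$ be the least set which contains the root and, with each such $t\sigma$, contains all $t\sigma k$ with $k\equiv\eta(|\sigma|)\pmod 2$. Every member of $L$ has infinitely many children in $L$.

An infinite sequence of children in $L$ which avoids $P_S$ would give a sequence $k_0,k_1,\dots$ with parities $\eta$, all of whose initial segments survive. The tree

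$$\{x\in S_\eta:\ x(i)\le k_i\text{ for all }i<|x|\}$$

would then be infinite and finitely branching. By König's lemma it would have an infinite branch. Hence $L$ is $P_S$-recurrent.

If $t\in L\cap P_S$, then the label of every exit of $t$ in $L$ is an initial segment of $\eta$. So no blocking edge joins two vertices of $N(L,\eta)$. By Lemma 1, $H_S[N(L,\eta)]$ has no kernel.

$\Longleftarrow$: Suppose that every $S_\eta$ has an infinite branch, and that the kernel system of some set $N$ has no solution. Take $\lambda$ from Lemma 2, and take $t\in P_S$ with $A_t^\lambda=\emptyset$.

Let $\mathbf 0$ be the window in which all values are false. Call an exit $s$ of $t$ *silent* if $\mathbf 0\in A_s^\lambda$, and *active* otherwise. If $s$ is active, then $\mathbf 0\notin A_s^\alpha$ for all sufficiently large $\alpha<\lambda$.

*Case 1: two active exits have incompatible labels.* Let $m$ be the greater of the lengths of these labels. Choose $\alpha<\lambda$ such that $\mathbf 0\notin A_s^\alpha$ for both exits $s$.

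Every string $u$ of length at least $m$ is incompatible with one of the two labels. So, in a partial solution with exit windows from stage $\alpha$, the vertex $o_t(u)$ has a true out-neighbor and is false. It follows that $A_t^{\alpha+1}$ is finite. A decreasing sequence of nonempty finite sets has a nonempty intersection, which contradicts $A_t^\lambda=\emptyset$.

*Case 2: the labels of the active exits are pairwise compatible.* Choose $\eta$ extending all of them, and let $x$ be an infinite branch of $S_\eta$. For $\alpha<\lambda$, put

$$W_s^\alpha=\begin{cases}\{\mathbf 0\}&\text{if } s \text{ is silent},\\ A_s^\alpha\setminus\{\mathbf 0\}&\text{if } s \text{ is active}.\end{cases}$$

These sets are nonempty, decrease with $\alpha$, and are contained in $A_s^\alpha$. Silent exits are stable in the sense of Lemma 3.

Let $Z$ consist of the nodes $t\sigma\in D_t$ of the following two kinds:

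- (i) The label of $\sigma$ is not an initial segment of $\eta$.
- (ii) The label of $\sigma$ is an initial segment of $\eta$, and $\sigma(i)\ge x(i)$ for all $i<|\sigma|$.

The node $t$ is of kind (ii). An exit whose label is not an initial segment of $\eta$ is silent. So every child of a node of kind (i) is of kind (i) or is a silent exit.

Let $t\sigma$ be of kind (ii), and let $k\ge x(|\sigma|)$. If $k\equiv\eta(|\sigma|)\pmod 2$, then an initial segment of $x$ witnesses that $\sigma k$ survives, and $t\sigma k$ is of kind (ii). Otherwise $t\sigma k$ is of kind (i) or is a silent exit.

Thus Lemma 3 applies. For each $\alpha<\lambda$, it gives a partial solution with pattern $b_t$ and exit windows in the sets $W_s^\alpha$. In all these partial solutions, the exits with a true $o$-vertex are exactly the active ones. The values of $d_t$ and of the vertices $a_t(k,l)$ are determined by $b_t$.

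Hence whether $o_t(u)$ has a true out-neighbor does not depend on $\alpha$. Since we are solving a kernel system, the window of $t$ does not depend on $\alpha$ either. This window belongs to every $A_t^{\alpha+1}$ with $\alpha<\lambda$, which again contradicts $A_t^\lambda=\emptyset$. $\Box$

### 7.5 Properties of Circle-Free Programs

We identify the vertices of $G_P$ and $H_S$ with natural numbers by a fixed computable bijection.

**Proof of Proposition 2.** By Proposition 1, the class consists of the acyclic kernel-perfect digraphs. Acyclicity is arithmetical. Kernel-perfectness has the form $\forall N\,\exists X\,\varphi$ with $\varphi$ arithmetical. This gives the upper bounds.

For hardness, we use the standard tree normal form. For every $\Pi^1_2$ set $C$ of reals, there is a continuous map $z\mapsto S(z)$ into nonempty trees on $\{0,1\}\times\mathbb N$ such that

$$z\in C\iff S(z)_\eta\text{ has an infinite branch for every }\eta\in\{0,1\}^{\mathbb N}.$$

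For a parameter-free $\Pi^1_2$ set of natural numbers, the same holds with uniformly computable trees. By Proposition 5, the map $z\mapsto H_{S(z)}$ is the required reduction in both cases. $\Box$

**Proof of Corollary 1.** Otherwise the condition, together with acyclicity, would give a $\Sigma^1_2$ definition of the class in Proposition 2. In the parameter-free case, it would give a parameter-free $\Sigma^1_2$ definition of the index set. Both are impossible by completeness. $\Box$

**Proof of Corollary 2.** Consider the indices of computable acyclic $G$ such that $G[N]$ has a kernel for every $N$ computable from $R$. The countably many kernels can be coded by one set, so this index set is $\Sigma^1_1$ in $R$. Since $R$ is $\Delta^1_2$ without parameters, the index set is $\Sigma^1_2$ without parameters. It contains the index set of Proposition 2, and by completeness it cannot be equal to it. $\Box$

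**Proof of Proposition 3.** The set of well-founded nonempty trees on $\mathbb N$ is $\Pi^1_1$-complete [10]. Let $T$ be a nonempty tree on $\mathbb N$.

For $\Pi^1_1$-hardness, let $S$ consist of all pairs $(u,x)$ with $x\in T$ and $u$ a string of the same length. Put $P=P_S$.

If $T$ is well-founded, König's lemma shows, as in Proposition 5, that the set of all nodes is $P$-recurrent. By Proposition 4, $G_P$ is not kernel-perfect, so $G_P\in\mathcal D$.

Suppose that $T$ has an infinite branch $x$. A $P$-recurrent set would contain some $t\in P$. It would then contain nodes $tk_0,\ tk_0k_1,\dots$ with $k_i\ge x(i)$ for all $i$. All the sequences $k_0\dots k_i$ survive, so these nodes avoid $P$, a contradiction. By Proposition 4, $G_P$ is not dangerous, so $G_P\notin\mathcal D$.

For $\Sigma^1_1$-hardness, take the digraph on all finite sequences with an edge from each member of $T$ to each of its proper extensions in $T$. If $T$ is well-founded, every system on this graph is solved by well-founded recursion. If $T$ has an infinite branch, that branch induces the graph of Example 1, which has no kernel. Both reductions are continuous. $\Box$

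**Proof of Corollary 3.** Such a family and relation would make $\mathcal D$ analytic. This contradicts its $\Pi^1_1$-hardness. $\Box$
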